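\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Decoupling of likelihood functions for stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximations to the score equations of a Gaussian process are fast and nearly efficient, but they need a good preconditioner and do not supply a likelihood. We remove both limitations for stationary processes on a grid of any dimension, which may have large holes and periodic or quasiperiodic gaps. We construct a linear filter, independent of the model, that discards a vanishing fraction of the $n$ degrees of freedom and splits the rest into essentially independent blocks of polylogarithmic size. The spectral measure is arbitrary, and the condition number enters only through its logarithm. The resulting likelihood takes $O(n)$ storage and $n(\log n)^{O(1)}$ operations. For parametric models whose information is of order $n$, up to logarithms, we prove that the blocks are asymptotically equivalent to the full data in Le Cam's sense, and that the approximate score and posterior agree asymptotically with the exact ones. We also determine the sampling patterns for which a model-free reduction to $O(n)$ quadratic statistics is possible: they are exactly the almost periodic ones, while pixels missing at random require order $n^2$ statistics. For scattered sites, a dual filter achieves decoupling when the spectral density is analytic off a small set.
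\end{abstract}

\section{Introduction}\label{sec1}
The main obstacle to fitting a Gaussian process to a large spatial or space--time data set is linear algebra. If $Z\sim N(0,K(\theta))$ has $n$ components and $\theta\in\Theta\subset\R^p$, then apart from a constant the loglikelihood is
\[
\cL(\theta)=-\tfrac12Z'K(\theta)^{-1}Z-\tfrac12\log\det K(\theta),
\]
and evaluating it directly takes order $n^3$ operations and $n^2$ storage. One would like to reach the same inferences with $O(n)$ storage and nearly $O(n)$ operations.

Stein, Chen and Anitescu (2013) came close to this goal for stationary processes on a partial grid. They solved linear systems iteratively and replaced the trace in the score equations by an average of $N$ random quadratic forms. They proved that doing so inflates the covariance of the score by a factor of at most $1+(\kappa+1)^2/(4N\kappa)$, where $\kappa$ is the condition number of $K$. Two problems remained. First, $\kappa$ governs both this bound and the number of iterations, so a preconditioner must be found for each model. Differencing works for certain spectra of power law type [Stein, Chen and Anitescu (2012)], but in their application to satellite ozone data the Laplacian appeared to remove most of the information that separates space from time. Second, the method yields only derivatives of $\cL$, which leaves it unclear how to choose among roots, form likelihood ratios or compute a posterior distribution.

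This paper solves both problems for a large class of partial grids, with no assumption on the shape of the spectrum. The starting point is that evaluating $\cL$ is more than inference requires. When the information about $\theta$ is spread over order $n$ directions, any $o(n)$ linear functionals of the data can be discarded. We show that they can be chosen, without knowing the model, so that what remains falls into small independent blocks.

Spectral approximations go back to Whittle (1954). On a complete grid of dimension at most three, tapering makes them efficient for smooth positive spectral densities [Dahlhaus and K\"unsch (1987)], and Dahlhaus (1988) showed how tapers protect against sharp peaks in time series. With missing values, the debiased Whittle likelihood [Guillaumin et al.\ (2022)] keeps the $O(n\log n)$ cost but in general loses efficiency. Methods that impute the missing values [Stroud, Stein and Lysen (2017), Guinness (2019)] again rely on preconditioned solves. Golubev, Nussbaum and Zhou (2010) proved that a time series is asymptotically equivalent to an experiment with independent observations. Their result is nonparametric, unlike ours, but requires a smooth spectral density bounded away from zero.

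Accurate evaluation of $\cL$ itself in nearly linear time is available for special structures. These include one-dimensional Toeplitz matrices [Ammar and Gragg (1988), Geoga (2024); see also Beckermann, Kressner and Wilber (2025)] and Green's functions of elliptic operators [Sch\"afer, Sullivan and Owhadi (2021)]. For the related problem of inverting a nonuniform Fourier transform in two dimensions, the direct solver of Li and Liu (2026) has a cost of about $n^{3/2}$. Even for a complete planar grid, we know of no published method of nearly linear cost that is proved efficient without a regularity condition on the spectrum or a strong bound on $\kappa$.

The closest antecedent of our filter is multitaper spectral estimation [Slepian (1978), Thomson (1982), Bronez (1988)]. For a region without periodic gaps, the blocks are essentially Thomson's eigencoefficients in disjoint frequency bands. Counting concentrated functions by a trace is an idea of Landau (1967), and for such regions sharper counts than ours are given by Karnik, Romberg and Davenport (2021) and Marceca, Romero and Speckbacher (2024). What is new here is that these coefficients can be made jointly independent and sufficient for all regular stationary models at once, that the construction extends to patterns whose boundary has order $n$ sites, and that almost periodicity of the pattern is necessary.

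Section~\ref{sec2} constructs the filter. Section~\ref{sec3} shows that it loses nothing asymptotically and states the main result, Theorem~\ref{tmain}. Section~\ref{sec4} describes the computations. Section~\ref{sec5} treats scattered observations, first through a lower bound that covers spectral methods and composite likelihoods, and then through a second filter. Section~\ref{sec6} discusses what is not covered.

\section{Decoupling on a partial grid}\label{sec2}
We first fix notation. We write $|\cdot|$ for the maximum norm of a lag or parameter and for the size of a set, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $|K|_{\max}$ for the largest absolute entry of $K$. Unless stated otherwise, $C$ is a constant depending only on the dimensions $d$, $r$ and $p$. A \emph{filter} is a matrix $F$ with $n$ columns and full row rank, and its \emph{corank} is $n$ minus its number of rows.

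Let the set of sites be $E\subset\{0,\ldots,m-1\}^d$, with $|E|=n$. Call $K$ \emph{stationary} if $K=[c(x-y)]_{x,y\in E}$ for a real even function $c$. We do not require positivity, so derivatives of covariance matrices are included. For $\alpha_1,\ldots,\alpha_r\in\R^d$, define a distance on $\Z^d$ by
\[
\varrho(x,y)=\max\bigl\{|x-y|/m,\ \|\alpha_1'(x-y)\|_{\T},\ldots,\|\alpha_r'(x-y)\|_{\T}\bigr\},
\]
where $\T=\R/\Z$ and $\|\cdot\|_{\T}$ is the distance to the nearest integer. We say that $E$ is \emph{$(r,\Delta,\eps)$-regular} if, for some choice of the $\alpha_j$'s, at most $\eps n$ sites of $E$ lie within distance $\Delta$ of $\Z^d\setminus E$.

For example, let $E$ consist of the grid points in $m\Omega$, where $\Omega$ is a fixed region with piecewise smooth boundary, such as a square with a disc removed. Then, for $\eps\gg1/m$, we can take $r=0$ and $\Delta$ proportional to $\eps$. Now also remove all $x$ for which $\alpha'x+\phi$ lies, modulo 1, in a given interval, and suppose that order $m^d$ sites remain. These stripes idealize the gaps between the orbits of a satellite and may be only a few pixels wide. Averaged over the phase $\phi$, they put at most $2\Delta m^d$ further sites within distance $\Delta$ of a gap. By Markov's inequality, whatever $\alpha$ is, we can take $r=1$ and $\Delta$ proportional to $\eps^2$ for all but a fraction $\eps$ of the phases.

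The following result, like the others in this paper, is proved in the Appendix.

\begin{theorem}\label{tgrid}
Let $0<\Delta,\eps,\gamma\le\frac12$, let $E$ be $(r,\Delta,\eps)$-regular and put
\begin{equation}\label{blocksize}
R=\frac1\Delta\log\frac{2m}{\gamma\eps},\qquad
B=\Bigl(\frac{CR}{\eps}\log\frac R\eps\Bigr)^{d+r}.
\end{equation}
There are a filter $F$ of corank at most $4\eps n$, a partition of its rows into blocks of size at most $B$ and a linear map $K\mapsto D$ into the symmetric block diagonal matrices, taking $I$ to $I$, such that
\begin{equation}\label{decouple}
\|FKF'-D\|\le\gamma|K|_{\max}\qquad\text{for every stationary }K.
\end{equation}
Given the $\alpha_j$'s and the values of $c$, the vector $FZ$ and the successive blocks of $D$ can be computed in $O(m^d(\log m+B^2))$ operations and $O(m^d+B^2)$ storage.
\end{theorem}

To describe the filter, regard $E$ as a subset of the discrete torus $G=(\Z/4m\Z)^d$. For a set of Fourier frequencies $T=-T$, let $\cH_T$ be the space of real functions on $G$ with spectrum in $T$. We choose disjoint cells $T_1,T_2,\ldots$ in the frequency domain. In each $\cH_{T_b}$ we keep a largest subspace of functions that nearly vanish off $E$. The inner products of such functions with the field can be computed almost exactly from the observed values, and different cells are uncorrelated by stationarity. When $r=0$ the cells are groups of neighboring frequencies. In general they also contain the aliases that the gaps produce.

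Write $Y=FZ$, with blocks $Y_b$, and $K_F=FKF'$. Suppose $K$ is positive definite with condition number at most $\kappa$, and take $\gamma=\delta/(2\kappa)$ with $\delta\le\frac12$. Since $FF'\succeq(1-\gamma)I$, the eigenvalues of $K_F$ are at least $|K|_{\max}/(2\kappa)$. Therefore
\begin{equation}\label{relative}
(1-\delta)K_F\preceq D\preceq(1+\delta)K_F.
\end{equation}
It follows that the \emph{block loglikelihood}
\begin{equation}\label{blocklik}
\widetilde\cL(\theta)=-\frac12\sum_b\bigl\{Y_b'D_b(\theta)^{-1}Y_b+\log\det D_b(\theta)\bigr\}
\end{equation}
differs from the exact loglikelihood of $Y$ by at most $\delta(n+Z'K^{-1}Z)$. The block size depends on $\kappa$ and $\delta$ only through $\log(\kappa/\delta)$, so this error can be made negligible. A nugget of relative size $n^{-a}$, for any fixed $a$, already ensures $\log\kappa=O(\log n)$, because $\|K\|\le nc(0)$.

The theorem extends to $q$ jointly stationary fields whose sampling patterns are regular for the same $\alpha_j$'s. One filters each field using common cells and merges the blocks belonging to each cell. The proof is unchanged, since cross-covariance matrices are also restrictions of circulants, and $B$ and $\gamma$ are multiplied by $q$. The ozone model of Stein, Chen and Anitescu (2013) has this covariance structure, with one field for each latitude.

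\section{Efficiency of the block likelihood}\label{sec3}
This section bounds what is lost by filtering. For $\theta,\vartheta\in\Theta$, let $\ell_1,\ldots,\ell_n$ be the logarithms of the eigenvalues of $K(\vartheta)^{-1}K(\theta)$. We assume that $\Theta$ is bounded and that, after a rescaling of the parameter if necessary,
\begin{equation}\label{regular}
|\theta-\vartheta|\le\Bigl(\frac1n\sum_{j=1}^n\ell_j^2\Bigr)^{1/2}
\quad\text{and}\quad
\max_j|\ell_j|\le L|\theta-\vartheta|
\qquad\text{for all }\theta,\vartheta\in\Theta.
\end{equation}
Necessarily $L\ge1$. The condition says that a change in $\theta$ is visible in at least about $n/L^2$ directions. Write $\cI$ and $\cI_F$ for the Fisher information matrices of $Z$ and $FZ$. The next result uses neither stationarity nor any property of $F$ except its corank.

\begin{theorem}\label{tsuff}
Assume \eqref{regular} and let $F$ have corank at most $k$, where $1\le k\le n$. There is a randomization, not depending on $\theta$, that turns $Y=FZ$ into a vector $\widetilde Z$ with $F\widetilde Z=Y$ whose law is, for every $\theta$, within
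\begin{equation}\label{lecam}
C\Bigl(\frac{L^2k}{n}\Bigr)^{1/4}\log\frac{2n}{k}
\end{equation}
of $N(0,K(\theta))$ in total variation. At interior points of $\Theta$ where $K$ is differentiable, $\cI_F\succeq(1-2L^2k/n)\,\cI$.
\end{theorem}

This is an analogue, for dependent data, of the fact that a few additional independent observations carry little information [Le Cam (1974)]. The proof uses Le Cam's device of rounding a preliminary estimate.

Two sequences of experiments are asymptotically equivalent if each can be simulated from the other, without knowledge of $\theta$, with total variation error tending to 0 uniformly in $\theta$ [Le Cam (1986)]. They then have the same asymptotic risks for all bounded loss functions. We can now state the main result, in which the sites, the model and $\Theta$ may all change with $n$.

\begin{theorem}\label{tmain}
Fix $d$, $r$ and $p$, and let $n\to\infty$ with $m^d=O(n)$. Let $E$ be $(r,\Delta,\eps)$-regular, and let $K(\theta)$ be stationary covariance matrices that satisfy \eqref{regular} and have condition numbers at most $\kappa$. Suppose that $1/\Delta$, $1/\eps$ and $\log\kappa$ are at most powers of $\log n$ and that $L^2\eps\log^4(1/\eps)\to0$. Use the filter of Theorem~\ref{tgrid} with $\gamma=1/(2\kappa n^2)$. Then $\widetilde\cL(\theta)$ can be evaluated deterministically in $n(\log n)^{O(1)}$ operations and $O(n)$ storage, and the following hold.
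\begin{enumerate}
\item[(a)] Observing $Z\sim N(0,K(\theta))$ is asymptotically equivalent to observing independent vectors with laws $N(0,D_b(\theta))$, each of dimension $(\log n)^{O(1)}$.
\item[(b)] Let $\theta$ be drawn from any prior distribution on $\Theta$. The expected total variation distance between the posteriors computed from $\cL$ and from $\widetilde\cL$ tends to $0$, uniformly in the prior.
\item[(c)] Uniformly in $v\in\R^p$ and in interior points $\theta$ where $K$ is differentiable,
\[
\Ex_\theta\bigl\{v'\nabla\widetilde\cL(\theta)-v'\nabla\cL(\theta)\bigr\}^2=o\bigl(v'\cI(\theta)v\bigr).
\]
\end{enumerate}
\end{theorem}

For the patterns described in Section~\ref{sec2}, $\eps$ can be any negative power of $\log n$, so any polylogarithmic $L$ is allowed. Condition \eqref{regular} restricts how the spectrum changes with $\theta$, but it requires no smoothness of the spectrum itself. To see this, write
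\[
c_\theta(h)=\int_{[-\pi,\pi)^d}e^{i\omega'h}f_\theta(\omega)\,\nu(d\omega),
\]
where $\nu$ is any finite symmetric measure and $f_\theta>0$ is even in $\omega$ and continuously differentiable in $\theta$.

\begin{proposition}\label{pcheck}
Fix $a>0$ and let $1\le L_0\le(\log n)^a$. Suppose that $\Theta$ is convex with diameter at most $L_0$, that $E$ contains a cube of side $m/L_0$, and that $K(\theta)\succeq n^{-a}I$ and $c_\theta(0)\le n^a$ on $\Theta$. Suppose also that
\begin{enumerate}
\item[(i)] $\int\bigl(\sum_i|\partial f_\theta/\partial\theta_i|-L_0f_\theta\bigr)_+\,d\nu\le n^{-a-1}$ for all $\theta$;
\item[(ii)] for all $\theta,\vartheta$, one of $\pm\log(f_\theta/f_\vartheta)$ is at least $|\theta-\vartheta|/L_0$ throughout some cube of frequencies of side $1/L_0$.
\end{enumerate}
Then, for large $n$, \eqref{regular} holds after rescaling, with $L=(\log n)^{O(1)}$.
\end{proposition}

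For instance, take $f_\theta=\exp\{\sum_i\theta_i\phi_i\}$ on a fixed bounded convex $\Theta$, with fixed $\phi_i$'s that are continuous, even and linearly independent. Then (i) is immediate and (ii) follows by compactness. The measure $\nu$ may be anything of polynomial mass that dominates a polynomially small multiple of Lebesgue measure, so it may have atoms, ridges or a dense set of poles. Condition (i) also leaves room for logarithmically unbounded derivatives of $\log f_\theta$, such as those arising from the exponent of a power law.

\section{Computational aspects}\label{sec4}
We count exact arithmetic operations, including square roots, and take the roots of unity as given. Let $P$ be multiplication by the indicator $1_E$ on $G$. Extend $Z$ by zero off $E$ and $c$ by zero off the set of observed lags, which is the support of the autocorrelation of $1_E$. That set and the Fourier transforms of $1_E$, $Z$ and $c$ are obtained from a fixed number of fast Fourier transforms.

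Take the sines and cosines with frequencies in $T_b$ as an orthonormal basis of $\cH_{T_b}$. The matrix $P_b$ of the quadratic form $\|Pu\|^2$ in this basis is read off from the transform of $1_E$. Put
\begin{equation}\label{eta}
\eta=\frac{\gamma^2}{4|G|^3},
\end{equation}
and let the columns of $V_b$ be an orthonormal basis of a subspace of maximal dimension on which $P_b-(1-\eta)I$ is positive definite. One may use eigenvectors. Alternatively, symmetric Gaussian elimination followed by orthonormalization takes $O(|T_b|^3)$ operations. Then
\begin{equation}\label{algorithm}
Y_b=V_b'\widehat z_b,\qquad D_b=V_b'\operatorname{diag}(\widehat c_b)V_b,
\end{equation}
where $\widehat z_b$ holds the coefficients of the extended data in this basis and $\widehat c_b$ holds the transform of $c$ at the corresponding frequencies.

The cells are disjoint, so $\sum_b|T_b|^3\le|G|B^2$. This bounds the work in \eqref{algorithm} and in the Cholesky decompositions needed for \eqref{blocklik}. Processing one cell at a time, and recomputing $V_b$ when it is needed, keeps the storage at $O(|G|+B^2)$. Since $D$ is linear in $c$, each derivative of $\widetilde\cL$ costs one more transform and the same order of work per cell. There is no iterative solver and no random trace estimate.

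\section{Scattered observations}\label{sec5}

\subsection{Limits of model-free methods}
A pattern of randomly missing pixels is far from those of Section~\ref{sec2}. We now show that no method of the same general type can handle it.

Let $\cQ$ be a linear space of symmetric matrices, chosen after seeing $E$ but before the model is specified. Consider the unbiased estimating functions $\frac12\{Z'AZ-\tr(AK)\}$ with $A\in\cQ$, where $A$ may depend on the model and on $\theta$. Methods that are linear in the periodograms from $q$ fixed tapers have $\dim\cQ=O(qm^d)$. A composite likelihood [Vecchia (1988), Stein, Chi and Welty (2004)] whose $j$th term involves $q_j$ fixed linear functionals of $Z$ has $\dim\cQ\le\sum_jq_j^2$. The quadratic forms in \eqref{blocklik} lie in a space with $\dim\cQ\le nB$.

For a scalar parameter with $\dot K=\partial K/\partial\theta$, the largest Godambe information available from $\cQ$ is the variance of the projection of the score on these estimating functions. It falls short of the Fisher information by
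\begin{equation}\label{loss}
\frac12\min_{A\in\cQ}\bigl\|K^{1/2}(K^{-1}\dot KK^{-1}-A)K^{1/2}\bigr\|_F^2.
\end{equation}
Normalize spectral densities so that standard white noise has density 1. Let $n\Lambda(\cQ)$ be the supremum of \eqref{loss} over models whose density $f$ and its derivative $\dot f$ satisfy $\frac12\le f\le2$ and $|\dot f|\le2$. All these models are well conditioned.

The relevant feature of the pattern is its spectral window on $G$, and in particular the mass of the diffuse part of that window:
\[
\mu(\xi)=\frac{|\widehat{1_E}(\xi)|^2}{n|G|},\qquad
\tau_J=\sum_{\xi:\,\mu(\xi)\le1/J}\mu(\xi).
\]
Here $\widehat u(\xi)=\sum_xu(x)e^{-2\pi i\xi'x/(4m)}$, so that $\mu$ sums to 1.

\begin{theorem}\label{tlimit}
Let $\rho=n/|G|$ and let $J$ be a positive integer.
\begin{enumerate}
\item[(a)] Every $\cQ$ satisfies
\[
\rho^2\tau_J\le C\Bigl\{\Lambda(\cQ)^{1/6}+\Bigl(\frac{\dim\cQ}{Jn}\Bigr)^{1/2}+\frac1n\Bigr\}.
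\]
\item[(b)] For $0<\eps\le\frac12$, there is a $\cQ$ with $\dim\cQ\le C(d,J,\eps)\,m^d$ and $\Lambda(\cQ)\le C(\tau_J+\eps)$.
\item[(c)] Suppose each grid point is observed independently with fixed probability $\pi_0\in(0,1)$. There is a $c_0=c_0(d,\pi_0)>0$ such that, with probability tending to $1$, every $\cQ$ with $\dim\cQ\le c_0n^2$ has $\Lambda(\cQ)\ge c_0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give a characterization. For a sequence of patterns with $n\to\infty$ and $m^d=O(n)$, the limiting loss can be made arbitrarily small with $O(n)$ fixed quadratic statistics if and only if
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\tau_J=0.
\]
This is the statement that the patterns are uniformly almost periodic in mean square. Part (c) also separates stochastic score equations from their competitors. On these same well-conditioned models, the bound of Stein, Chen and Anitescu (2013) gives a relative loss of $O(1/N)$ for every pattern. With pixels missing at random, no composite likelihood with $O(n)$ terms, each involving $o(\sqrt n)$ functionals fixed in advance, can match that guarantee for large $N$.

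\subsection{A filter for arbitrary sites}
A filter for scattered sites must therefore use some knowledge of the model. It is enough to know roughly where the spectrum is singular. Let the sites be any $n$ points of $[0,m]^d$, on a grid or not, with at most $n_0$ in any unit cube. Let $\Sigma\subset\R^d$ be a union of $J\ge1$ closed cubes of side $\sigma$, where $J\sigma^d\le1$. Consider the covariance functions $c(h)=\int_{\R^d}e^{i\omega'h}\nu(d\omega)$ for which $\nu$ has mass at most $M$ and has, outside $\Sigma$, a smooth density $f$ satisfying
\begin{equation}\label{analytic}
\int_{\R^d\setminus\Sigma}\Bigl|\frac{\partial^qf}{\partial\omega_i^q}\Bigr|\,d\omega\le M\,q!\,\sigma^{-q},\qquad q\ge0,\quad i=1,\ldots,d.
\end{equation}
Inside $\Sigma$ the measure is arbitrary.

\begin{theorem}\label{tscatter}
For $0<\eps,\gamma\le\frac12$, there is a filter $F$ with orthonormal rows, corank at most $\eps n+CJ\sigma^dm^d$ and blocks of size at most
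\[
B=n_0\Bigl(\frac{C}{\sigma\eps}\log\frac{2n}{\gamma}\Bigr)^d
\]
such that, for all these covariance functions, $FKF'$ is within $\gamma M$ in spectral norm of its block diagonal part $D$. The corresponding block loglikelihood takes $O(n\log n+nB^2)$ operations and evaluations of $c$, and $O(n+B^2)$ storage.
\end{theorem}

This filter exchanges the roles of space and frequency. It deletes thin slabs between boxes and, within each box, regresses out the waves with frequencies near $\Sigma$. When $\Sigma$ is one cube centered at the origin, the rows are local polynomial contrasts like those of Castrill\'on-Cand\'as, Genton and Yokota (2016).

For a Mat\'ern density, Cauchy's estimate gives \eqref{analytic} with $\Sigma$ a neighborhood of the origin, $J$ bounded and $M=O(c(0))$, whatever the range and however small $\sigma$ is. Seasonal poles are treated in the same way, and a compact singular hypersurface can be covered with $J\sigma^d=O(\sigma)$. If $K(\theta)\succeq\lambda I$ on $\Theta$, then $\gamma=\lambda/(Mn^2)$ gives \eqref{relative} with $\delta=n^{-2}$. Conclusions (a) and (b) of Theorem~\ref{tmain} then hold, with the same proof, whenever \eqref{regular} holds and \eqref{lecam} tends to 0.

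\section{Discussion}\label{sec6}
For stationary models on regular partial grids, poor conditioning and a rough spectrum do not prevent efficient inference at nearly linear cost. Because $\widetilde\cL$ is, up to a negligible error, the loglikelihood of a fixed transformation of the data, it can be used to compare roots, to form likelihood ratios between models and to run a standard Markov chain sampler. The filter plays the same part as the contrasts in restricted maximum likelihood. Our cost bounds are for one evaluation of $\widetilde\cL$, and we have not bounded the number of evaluations that an optimizer or sampler needs.

The results have three further limitations. First, they concern parameters whose information is spread over nearly order $n$ directions. They say nothing about a parameter with bounded information, such as a Mat\'ern range under fixed-domain asymptotics in the plane, and they do not approximate $\cL$ itself. Second, they do not cover an ill-conditioned model with an arbitrary spectrum observed on an arbitrary pattern. Theorem~\ref{tlimit} rules out model-free filters there, but not methods that adapt to the model.

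Third, we have not run numerical experiments. The powers of the logarithms are not optimized, and the threshold \eqref{eta} has order $\log(n\kappa)$ digits, so a literal implementation would need extended precision. The corank actually attained for a given choice of cells and threshold can, however, be computed from the sampling pattern alone. Theorem~\ref{tsuff} then bounds the loss of efficiency before any data are analyzed, which should help in finding practical block sizes.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

We begin with three lemmas. The first uses the classical Jackson kernels, and the second uses the region growing argument of Awerbuch (1985).

\begin{lemma}\label{lwindow}
Let $0<t,\beta\le1$ and let $\Omega_0,\Omega_1\subset\T^s$ be at distance greater than $t$ in the maximum norm. There is a trigonometric polynomial $W$, of degree at most $C(s)t^{-1}\log(2/\beta)$ in each variable, with $0\le W\le1$, $W\le\beta$ on $\Omega_0$ and $W\ge1-\beta$ on $\Omega_1$.
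\end{lemma}

\begin{proof}
Let $N=\lceil5/t\rceil$ and $g(x)=\{\sin(\pi Nx)/(N\sin\pi x)\}^{2q}$, a nonnegative trigonometric polynomial of degree less than $qN$. For $|x|\le\frac12$ we have $g(x)\le(2N|x|)^{-2q}$, and for $|x|\le1/(2N)$ we have $g(x)\ge(2/\pi)^{2q}$. The fraction of the mass of $g$ outside $[-t/2,t/2]$ is therefore at most $Nt(\pi/10)^{2q}\le6\cdot10^{-q}$. Take the least $q$ with $6s\,10^{-q}\le\beta$. Let $W$ be the convolution of the normalized $s$-fold product of $g$ with the indicator of the $t/2$-neighborhood of $\Omega_1$.
\end{proof}

\begin{lemma}\label{lcells}
Let $\xi_1,\ldots,\xi_s\in G$, $R_0\ge1$, $0<\eps\le\frac12$ and
\[
\cA=\Bigl\{\sum_ja_j\xi_j:\ a_j\in\Z,\ |a_j|\le R_0\Bigr\}.
\]
There are symmetric sets $S_b\subset G$ with $\sum_b|S_b|\ge(1-\eps)|G|$ such that the sets $T_b=S_b+\cA$ are disjoint and have size at most $B_0=\{C(s)R_0\eps^{-1}\log(R_0/\eps)\}^s$. They can be found in $O(|G|B_0)$ operations and $O(|G|)$ storage.
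\end{lemma}

\begin{proof}
Write $t\cA$ for the $t$-fold sumset, with $0\cA=\{0\}$, so that $|t\cA|\le(2tR_0+1)^s$. Start with all of $G$ unused. Choose an unused $\xi$ and let $N_t$ be the set of unused points in $\{\xi,-\xi\}+2t\cA$. Take the least $t\ge0$ with $|N_{t+1}|\le(1+\eps)|N_t|$. Make $N_t$ the next set $S_b$, mark $N_{t+1}$ as used and repeat.

All these sets are symmetric. The marked sets partition $G$, so $\sum_b|S_b|\ge|G|/(1+\eps)$. Every later set avoids $S_b+2\cA$, and since $\cA=-\cA$, the $T_b$'s are disjoint. Minimality of $t$ gives $(1+\eps)^t\le|N_t|\le2(4tR_0+1)^s$, whence $t\le C(s)\eps^{-1}\log(R_0/\eps)$. This bounds $|T_b|\le2|(2t+1)\cA|$ as claimed. There are at most $|G|$ rounds, and each takes $O(B_0)$ operations if the coefficient vectors $(a_j)$ are listed in order of increasing maximum norm.
\end{proof}

\begin{lemma}\label{linterlace}
Let $H_0$ be the compression of a symmetric matrix $H$ to a subspace of codimension at most $k$. Let $\psi$ vanish at a point, be nonincreasing to its left and be nondecreasing to its right. Then $\tr\psi(H)-\tr\psi(H_0)\le2k\|\psi(H)\|$.
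\end{lemma}

\begin{proof}
We may take $k$ to be the codimension. Write $\psi=\psi_++\psi_-$, with $\psi_+\ge0$ nondecreasing and $\psi_-\ge0$ nonincreasing. In decreasing order, the eigenvalues interlace: $\lambda_j(H)\ge\lambda_j(H_0)\ge\lambda_{j+k}(H)$. Hence
\[
\tr\psi_+(H)-\tr\psi_+(H_0)\le\sum_{j\le k}\psi_+(\lambda_j(H))\le k\|\psi(H)\|.
\]
The same argument at the other end of the spectrum applies to $\psi_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tgrid}]
We first construct a window that is concentrated on $E$ and has a small spectrum. Let $E_0$ be the set of sites at distance greater than $\Delta$ from $\Z^d\setminus E$, so that $|E_0|\ge(1-\eps)n$. Put $s=d+r$. Let $\xi_1,\ldots,\xi_d$ be the unit vectors and let $\xi_{d+j}$ be an integer vector nearest to $4m\alpha_j$. Define $\varphi:G\to\T^s$ by $\varphi_j(x)=\xi_j'x/(4m)$.

Let $t=\Delta/(4d)$, and suppose that $x\in E_0$ and that $\varphi(y)$ is within $t$ of $\varphi(x)$. By the first $d$ coordinates, $y$ has a representative in $\Z^d$ with $|x-y|\le4mt\le m\Delta$. For this representative,
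\[
\|\alpha_j'(x-y)\|_{\T}\le t+\frac{d}{8m}\,4mt\le\Delta.
\]
Thus $\varrho(x,y)\le\Delta$ and so $y\in E$. Consequently, $\varphi(E_0)$ and $\varphi(G\setminus E)$ are more than $t$ apart. Apply Lemma~\ref{lwindow} with $\beta=\eps(\eta/|G|)^{1/2}$, where $\eta$ is given by \eqref{eta}, and put $w=W\circ\varphi$. Then
\[
0\le w\le1,\qquad w\ge1-\beta\text{ on }E_0,\qquad w\le\beta\text{ on }G\setminus E.
\]
The spectrum of $w$ lies in a set $\cA$ of the form in Lemma~\ref{lcells}, with $R_0\le CR$. Take the sets $S_b$ and $T_b$ given by that lemma, so that $|T_b|\le B$. The window is needed only for the proof, since the cells depend only on the $\xi_j$'s, $R_0$ and $\eps$.

Let the columns of $U_b$ be the functions on $G$ whose coordinates are the columns of $V_b$ in Section~\ref{sec4}. They form an orthonormal basis of a largest subspace of $\cH_{T_b}$ whose nonzero elements satisfy
\begin{equation}\label{concentrated}
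\|Pu\|^2>(1-\eta)\|u\|^2.
\end{equation}
To bound its dimension from below, consider on $\cH_{S_b}$ the quadratic form
\[
g\mapsto\frac{\|Pwg\|^2-(1-\eta)\|wg\|^2}{\eta}
=\sum_{x\in E}w(x)^2g(x)^2-\frac{1-\eta}{\eta}\sum_{x\notin E}w(x)^2g(x)^2.
\]
Its eigenvalues are at most 1, so the number of positive eigenvalues is at least its trace. The projection on $\cH_{S_b}$ is circulant, with every diagonal entry equal to $|S_b|/|G|$. As $2\beta\le\eps$, the trace is at least
\[
\frac{|S_b|}{|G|}\Bigl\{(1-\beta)^2(1-\eps)n-\frac{\beta^2|G|}{\eta}\Bigr\}\ge\frac{|S_b|}{|G|}(1-3\eps)n.
\]
On the positive eigenspace, the map $g\mapsto wg$ is injective, takes values in $\cH_{T_b}$ and produces functions satisfying \eqref{concentrated}. Summing over $b$ shows that $U=(U_1,U_2,\ldots)$ has at least $(1-4\eps)n$ columns. These columns are orthonormal because the cells are disjoint.

Let $F$ consist of the columns of $U'$ indexed by $E$. Given a stationary $K$, let $K^\circ$ be the circulant on $G$ generated by $c$, extended by zero as in Section~\ref{sec4}. Its restriction to $E$ is $K$, and $\|K^\circ\|\le|G|\,|K|_{\max}$. It maps each $\cH_{T_b}$ into itself, so $D=U'K^\circ U$ is block diagonal, with the blocks in \eqref{algorithm}. By \eqref{concentrated}, $\|(I-P)U\|^2\le\|(I-P)U\|_F^2\le\eta|G|$. Therefore
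\[
\|FKF'-D\|=\|U'PK^\circ PU-U'K^\circ U\|\le2\|K^\circ\|(\eta|G|)^{1/2}\le\gamma|K|_{\max}.
\]
For $K=I$ we get $D=I$ and $\|FF'-I\|\le\gamma$, so $F$ has full row rank. The operation count follows from Lemma~\ref{lcells} and Section~\ref{sec4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tsuff}]
Write $P_\theta$ and $P_\theta^F$ for the laws of $Z$ and $Y$. The Kullback--Leibler divergence and the Hellinger affinity between $P_\theta$ and $P_\vartheta$ are
\begin{equation}\label{divergences}
\operatorname{KL}(P_\theta,P_\vartheta)=\frac12\sum_j(e^{\ell_j}-1-\ell_j)
\qquad\text{and}\qquad
\prod_j\cosh(\ell_j/2)^{-1/2}.
\end{equation}
The same formulas hold for $Y$, with the logarithms $\tilde\ell_j$ of the eigenvalues of $K_F(\vartheta)^{-1}K_F(\theta)$. These are the eigenvalues of the compression of $K(\vartheta)^{-1/2}K(\theta)K(\vartheta)^{-1/2}$ to the range of $K(\vartheta)^{1/2}F'$. With $t=|\theta-\vartheta|$, Lemma~\ref{linterlace} and \eqref{regular} give
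\begin{equation}\label{retained}
\max_j|\tilde\ell_j|\le Lt,\qquad\sum_j\tilde\ell_j^{\,2}\ge(n-2kL^2)t^2.
\end{equation}
Since $e^\ell-1-\ell\le\ell^2$ for $|\ell|\le1$, they also give
\begin{equation}\label{deficit}
\operatorname{KL}(P_\theta,P_\vartheta)-\operatorname{KL}(P_\theta^F,P_\vartheta^F)\le kL^2t^2\qquad\text{if }Lt\le1.
\end{equation}
Put $\zeta=(L^2k/n)^{1/4}$. We may assume $\zeta\le\frac12$, since otherwise \eqref{lecam} exceeds 1 for a suitable $C$. In particular, $L\le(n/k)^{1/2}$.

We next estimate $\theta$ from $Y$. Let $\mathcal N$ be a maximal $t_0$-separated subset of $\Theta$, where $t_0=\zeta/(L\sqrt n)$, and let $\widehat\theta$ maximize the likelihood of $Y$ over this finite set. Fix $\theta$ and choose $\theta_1\in\mathcal N$ within $t_0$ of it. Under $P_{\theta_1}$, the probability that $\widehat\theta=\vartheta$ is at most the affinity between $P_{\theta_1}^F$ and $P_\vartheta^F$, by Markov's inequality for the square root of the likelihood ratio. Let $u=\sqrt n|\vartheta-\theta_1|\ge1$. By \eqref{retained} and the inequality $\log\cosh x\ge x^2/\{2(1+|x|)\}$, this affinity is at most
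\[
\exp\Bigl\{-\frac{u^2}{32(1+Lu/\sqrt n)}\Bigr\}\le e^{-u/64}.
\]
At most $(5jL/\zeta)^p$ points of $\mathcal N$ have $j\le u<j+1$. Summing over $j$, there is a positive integer $j_0\le C\log(L/\zeta)$ with $P_{\theta_1}(\sqrt n|\widehat\theta-\theta_1|\ge j_0)\le\zeta$. Also $\operatorname{KL}(P_\theta,P_{\theta_1})\le\zeta^2/2$, so Pinsker's inequality yields
\begin{equation}\label{pilot}
P_\theta\bigl(\sqrt n|\widehat\theta-\theta|>j_0+1\bigr)\le2\zeta.
\end{equation}

Now partition $\R^p$ into cubes of side $t_1=\zeta/(L\sqrt k)\ge t_0$, with a uniform random shift independent of $Y$. Let $g(\vartheta)$ be the point of $\mathcal N$ nearest to the center of the cube containing $\vartheta$, with a fixed rule for ties. Draw $\widetilde Z$ from the conditional law of $Z$ given $FZ=Y$ under the parameter $g(\widehat\theta)$. This randomization does not involve $\theta$.

For comparison, draw $Z^*$ in the same way under $g(\theta)$. Given the shift, $g(\theta)$ is nonrandom and within $2t_1$ of $\theta$. By the chain rule and \eqref{deficit}, the divergence between $P_\theta$ and the law of $Z^*$ is at most $4kL^2t_1^2=4\zeta^2$. Their total variation distance is thus at most $\sqrt2\,\zeta$. We can couple $\widetilde Z$ and $Z^*$ to agree unless $\widehat\theta$ and $\theta$ fall in different cubes. By \eqref{pilot}, that event has probability at most
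\[
2\zeta+\frac{p(j_0+1)}{t_1\sqrt n}=2\zeta+p(j_0+1)\zeta.
\]
Since $L/\zeta\le n/k$, this proves \eqref{lecam}.

Finally, let $K_v$ be the derivative of $K$ in the direction $v$, and put $H=K^{-1/2}K_vK^{-1/2}$. Letting $\vartheta\to\theta$ in \eqref{regular} gives
\begin{equation}\label{local}
\|H\|\le L|v|,\qquad v'\cI v=\tfrac12\tr H^2\ge\tfrac12n|v|^2.
\end{equation}
Also $v'\cI_Fv=\frac12\tr H_0^2$, where $H_0$ is the compression of $H$ to the range of $K^{1/2}F'$. Lemma~\ref{linterlace} gives $v'(\cI-\cI_F)v\le kL^2|v|^2\le(2L^2k/n)\,v'\cI v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}]
Under the assumptions, $B$ in \eqref{blocksize} is polylogarithmic, which gives the cost. Take $k=4\eps n$. The bound \eqref{lecam}, which we call $e_n$, tends to 0. Also \eqref{relative} holds with $\delta=n^{-2}$. By \eqref{divergences} and Pinsker's inequality, $N(0,K_F(\theta))$ and $N(0,D(\theta))$ are within $\delta\sqrt n$ in total variation. The filter in one direction, and the randomization of Theorem~\ref{tsuff} in the other, now prove (a).

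For (b), suppose two joint laws of a parameter and data are within $e$ in total variation. Their marginal laws for the data are then within $e$, and the triangle inequality shows that their posteriors are within $2e$ in expected total variation. The laws of $(\theta,Z)$ and $(\theta,\widetilde Z)$ are within $e_n$. The posterior given $\widetilde Z$ is the posterior given $Y=F\widetilde Z$, because the randomization does not involve $\theta$. Hence the posteriors given $Z$ and given $FZ$ are within $2e_n$ in expectation. In the same way, replacing $K_F$ by $D$ changes the posterior by at most $2\delta\sqrt n$ in expectation.

For (c), the score of $Y$ is the conditional expectation of the score of $Z$ given $Y$. In the direction $v$, their mean squared difference is therefore
\[
v'(\cI-\cI_F)v\le8L^2\eps\,v'\cI v.
\]
By \eqref{local}, $|K_v|_{\max}\le L|v|\,|K|_{\max}$. Since $D$ is linear in $K$, applying \eqref{decouple} to $K_v$ shows that the derivative $D_v$ satisfies
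\[
\bigl\|K_F^{-1/2}(D_v-FK_vF')K_F^{-1/2}\bigr\|\le\delta L|v|.
\]
Combine this with \eqref{relative} and $\|H_0\|\le L|v|$. It follows that
\[
v'\nabla\widetilde\cL=\tfrac12\{Y'D^{-1}D_vD^{-1}Y-\tr(D^{-1}D_v)\}
\]
differs from the corresponding score of $Y$ by at most $C\delta L|v|(n+Y'K_F^{-1}Y)$. The mean square of this bound is $O(L^2|v|^2/n^2)$, which is $o(v'\cI v)$ by \eqref{local}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pcheck}]
For a complex vector $u$ on $E$, let $\tilde u(\omega)=\sum_xu(x)e^{-i\omega'x}$. Then $u^*K(\theta)u=\int|\tilde u|^2f_\theta\,d\nu$ and $|\tilde u|^2\le n\|u\|^2$. By (i), the derivative of this quadratic form in the direction $v$ is at most
\[
|v|\bigl(L_0\,u^*Ku+n^{-a}\|u\|^2\bigr)\le(L_0+1)|v|\,u^*Ku
\]
in absolute value. Integration along a segment gives $\max_j|\ell_j|\le(L_0+1)t$, where $t=|\theta-\vartheta|$. Likewise, $\int|f_\theta-f_\vartheta|\,d\nu\le(L_0+1)n^at$.

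For the lower bound we may assume, by (ii), that $f_\theta\ge(1+t/L_0)f_\vartheta$ on a cube $O$ of side $1/L_0$. Lemma~\ref{lwindow} gives a trigonometric polynomial $0\le W\le1$ of polylogarithmic degree that is at most $n^{-a-1}$ off $O$ and at least $\frac12$ on the concentric cube of half the side. Let $g$ range over the trigonometric polynomials with coefficients in the central part, of side $\lfloor m/(2L_0)\rfloor$, of the cube contained in $E$. For large $n$, $Wg=\tilde u$ for a vector $u$ on $E$.

The eigenvalues of the form $g\mapsto\|u\|^2$ lie in $[0,1]$. Their mean is the average of $W^2$, which is at least $\lambda=\frac14(4\pi L_0)^{-d}$. A fraction at least $\lambda/2$ of them are therefore at least $\lambda/2$. This gives a space of vectors $u$, of dimension $n/(\log n)^{O(1)}$, on which $|\tilde u|^2\le(2/\lambda)n^{-2a-1}\|u\|^2$ off $O$. For these $u$ and large $n$,
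\[
u^*K(\theta)u\ge\Bigl(1+\frac t{L_0}\Bigr)u^*K(\vartheta)u-\frac{2(L_0+2)t}{\lambda n^{a+1}}\|u\|^2
\ge\Bigl(1+\frac t{2L_0}\Bigr)u^*K(\vartheta)u.
\]
Since $t\le L_0$, at least $n/(\log n)^{O(1)}$ of the $\ell_j$'s are at least $t/(4L_0)$. Rescaling the parameter by a power of $\log n$ gives \eqref{regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlimit}]
Define the real function $u$ on $G$ by $\widehat u=\widehat{1_E}\,1\{\mu\le1/J\}$. This is the uniform part of $1_E$ in the sense of additive combinatorics [Tao and Vu (2006)]. It satisfies
\[
\langle1_E,u\rangle=\|u\|^2=n\tau_J,\qquad\max_\xi|\widehat u(\xi)|^2\le n|G|/J.
\]

(a) For $h\in G$, let $\Gamma_h$ be the restriction to $E$ of the sum of the cyclic shifts by $h$ and $-h$. If $h$ is represented with $|h|\le2m$, this is the stationary matrix with density $2\cos(\omega'h)$. Let $0<t\le\frac18$ and write $\Lambda=\Lambda(\cQ)$. The four matrices
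\[
K_{ij}=I+t(i\Gamma_{h_1}+j\Gamma_{h_2}),\qquad i,j\in\{0,1\},
\]
have densities in $[\frac12,\frac32]$. Taking $\dot K=K$ in \eqref{loss} shows that each $K_{ij}^{-1}$ is within $(8\Lambda n)^{1/2}$ of $\cQ$ in Frobenius norm. By the Neumann series,
\[
K_{11}^{-1}-K_{10}^{-1}-K_{01}^{-1}+K_{00}^{-1}=t^2X+O(t^3),\qquad
X=\Gamma_{h_1}\Gamma_{h_2}+\Gamma_{h_2}\Gamma_{h_1},
\]
where the remainder has spectral norm at most $160t^3$. Since $\Lambda\le8$, we can take $t=\Lambda^{1/6}/12$, or let $t\to0$ if $\Lambda=0$. With $\Pi$ the orthogonal projection on $\cQ$ in the space of all matrices indexed by $E$, we obtain
\begin{equation}\label{nearQ}
\|X-\Pi X\|_F\le C\Lambda^{1/6}\sqrt n,\qquad\|X\|_F\le8\sqrt n.
\end{equation}

Now let $h_1$ and $h_2$ be independent and uniform on $G$. Define a matrix $V$ on $E$ by $V(x,y)=u(x+h_1)1\{y=x+h_1+h_2\}$, so that $\|V\|_F\le\|u\|\le\sqrt n$. The entries of $X$ are
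\[
X(x,y)=\sum_{s_1,s_2=\pm1}1\{y=x+s_1h_1+s_2h_2\}\bigl\{1_E(x+s_1h_1)+1_E(x+s_2h_2)\bigr\}.
\]
A term with $(s_1,s_2)\ne(1,1)$ contributes to $\langle X,V\rangle$ only if $2h_1$, $2h_2$ or $2(h_1+h_2)$, respectively, is zero. Each of these events has probability $2^d/|G|$, and each term contributes at most $2n$ in absolute value. The term $(1,1)$ has expected contribution
\[
\frac1{|G|^2}\sum_{x,y\in E}\sum_{z\in G}\{1_E(z)+1_E(x+y-z)\}u(z)
=\rho^2n\tau_J+\frac1{|G|^3}\sum_\xi|\widehat u(\xi)|^4.
\]
Hence $\Ex\langle X,V\rangle\ge\rho^2n\tau_J-C$.

On the other hand, let $\|A\|_F=1$ and put $a_g(x)=A(x,x+g)$, extended by zero. When $h_1+h_2=g$, we have $\langle A,V\rangle=\sum_xa_g(x)u(x+h_1)$. Parseval's identity in $h_1$ gives
\[
\Ex\langle A,V\rangle^2\le\frac{\max_\xi|\widehat u(\xi)|^2}{|G|^2}\sum_g\|a_g\|^2\le\frac1J.
\]
Summing over an orthonormal basis of $\cQ$ yields $\Ex\|\Pi V\|_F^2\le\dim\cQ/J$. Since $\langle X,V\rangle=\langle X,\Pi V\rangle+\langle X-\Pi X,V\rangle$, \eqref{nearQ} gives
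\[
\rho^2n\tau_J-C\le8(n\dim\cQ/J)^{1/2}+C\Lambda^{1/6}n,
\]
which is (a).

(b) Apply Lemma~\ref{lcells} with $R_0=1$, taking as the $\xi_j$'s the frequencies with $\mu>1/J$, padded with zeros to a list of length $J$. Complete the $T_b$'s to a partition of $G$ by adding cells $\{\xi,-\xi\}$, and let $Q_b$ be the projection on $\cH_{T_b}$. Let $\cQ$ consist of the restrictions to $E$ of the symmetric matrices $\sum_bQ_bXQ_b$. Its dimension is at most $\sum_b|T_b|^2\le C(d,J,\eps)m^d$.

Put $[X]=\|X-\sum_bQ_bXQ_b\|_F$. In the Fourier basis, the entries of $P$ have squared modulus $\rho\mu(\xi-\tilde\xi)$. A row with index in some $S_b$ contributes at most $\rho\tau_J$ to $[P]^2$, and any other row at most $\rho$. Thus $[P]^2\le n(\tau_J+\eps)$. If $O=\sum_b\pm Q_b$ with independent random signs, then $2[X]^2=\Ex\|XO-OX\|_F^2$. The product rule for commutators now gives
\[
[X_1X_2]\le[X_1]\,\|X_2\|+\|X_1\|\,[X_2],\qquad[X^{-1}]\le\|X^{-1}\|^2[X],
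\]
and $[X]=0$ for circulant $X$.

Multiply the covariance function and its derivative by $\prod_i\min\{1,(2-|h_i|/m)_+\}$. This leaves the observed lags unchanged. It convolves $f$ and $\dot f$ with a de la Vall\'ee Poussin kernel, whose $L^1$ norm is at most $3^d$. So $K$ and $\dot K$ are restrictions of circulants $K^\circ$ and $\dot K^\circ$ on $G$ of norm at most $2\cdot3^d$. Let $X=PK^\circ P+I-P$, so that $\|X^{-1}\|\le2$. The matrix $X^{-1}P\dot K^\circ PX^{-1}$ is $K^{-1}\dot KK^{-1}$ padded with zeros, and the rules above give $[X^{-1}P\dot K^\circ PX^{-1}]\le C[P]$. Since $\|K\|\le2$, \eqref{loss} is at most $Cn(\tau_J+\eps)$.

(c) For a fixed symmetric $T$ with $|T|\le J\le m^d/2$, the distance from $1_E$ to $\cH_T$ has mean square at least $\pi_0(1-\pi_0)(m^d-J)$. This distance is a convex 1-Lipschitz function of independent variables in $[0,1]$. By Talagrand (1995), such a function deviates from its median by more than $t$ with probability at most $4e^{-t^2/4}$. So, for large $m$, the squared distance is at least $\pi_0(1-\pi_0)m^d/8$, except with probability $e^{-c_1m^d}$ for some $c_1(\pi_0)>0$.

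There are at most $(e|G|/J)^J$ sets $T$. For $J=\lfloor c_2m^d\rfloor$ with $c_2>0$ small enough, the bound thus holds for all of them with probability tending to 1. Since $1_E-u$ belongs to one such $\cH_T$, it follows that $\tau_J\ge\pi_0(1-\pi_0)/8$. Also $\rho\to4^{-d}\pi_0$ in probability, and (a) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tscatter}]
Let $q=\lceil\log_2(2n/\gamma)\rceil$, and let $\Sigma_t$ be the $t$-neighborhood of $\Sigma$ in the maximum norm. We split the covariance into a short-range part and a part with spectrum near $\Sigma$, as in Ewald summation, using a standard cutoff [H\"ormander (1983), Section 1.4]. Let $\chi$ be the indicator of $\Sigma_{\sigma/2}$ convolved $q$ times with the uniform density on $[-\sigma/(3q),\sigma/(3q)]^d$. Then $0\le\chi\le1$, $\chi=1$ near $\Sigma$ and $\chi=0$ off $\Sigma_\sigma$. Its weak derivatives satisfy $|\partial^j\chi/\partial\omega_i^j|\le(3q/\sigma)^j$ for $j\le q$.

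Write $c=c_1+c_2$ and $K=K_1+K_2$, corresponding to the measures $(1-\chi)\nu$ and $\chi\nu$. By \eqref{analytic} and Leibniz's rule,
\[
\int\Bigl|\frac{\partial^q\{(1-\chi)f\}}{\partial\omega_i^q}\Bigr|\,d\omega
\le M\sum_{j=0}^q\binom qj\Bigl(\frac{3q}\sigma\Bigr)^j\Bigl(\frac q\sigma\Bigr)^{q-j}=M\Bigl(\frac{4q}\sigma\Bigr)^q.
\]
Integration by parts gives $|c_1(h)|\le M2^{-q}$ whenever $|h|\ge R_1=8q/\sigma$.

Put $R_2=\lceil d/\eps\rceil R_1$. If $R_2\ge m$, take $F=I$ as a single block. Otherwise, along each axis, cut space into slabs of width $R_1$ and group them into $\lceil d/\eps\rceil$ families of period $R_2$. Delete the sites in the least populated family for each axis. This removes at most $\eps n$ sites. The rest lie in at most $(3m/R_2)^d$ boxes of side less than $R_2$, any two of which are at least $R_1$ apart. Each box holds at most $n_0(R_2+1)^d\le B$ sites.

Let $N=\lceil6d\sigma R_2\rceil\ge q$. In each box, take as rows of $F$ an orthonormal basis of the vectors on its sites that are orthogonal to all functions $g(x)\cos(\omega_0'x)$ and $g(x)\sin(\omega_0'x)$. Here $g$ is a polynomial of degree less than $N$ and $\omega_0$ is the center of one of the $J$ cubes. This costs at most $2JN^d$ dimensions per box, and at most $CJ\sigma^dm^d$ in all.

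If $\omega\in\Sigma_\sigma$, then for one of the $\omega_0$'s we have $|(\omega-\omega_0)'(x-x_0)|\le d\sigma R_2$ on each box, where $x_0$ is its center. By Taylor's theorem, $e^{i\omega'x}$ is within $(d\sigma R_2)^N/N!\le2^{-q}$ of a function that $F$ annihilates. Hence $\|FK_2F'\|\le Mn4^{-q}$, and the off-diagonal blocks of $FK_2F'$ form a matrix of norm at most twice this. The entries of $K_1$ between different boxes are at most $M2^{-q}$, so the off-diagonal blocks of $FK_1F'$ form a matrix of norm at most $Mn2^{-q}$. The total is at most $2Mn2^{-q}\le\gamma M$.

Finally, sorting the sites into boxes takes $O(n\log n)$ operations. Since $J\sigma^d\le1$, each box has $O(B)$ regressors, so a box with $n_b$ sites takes $O(n_bB^2)$ operations and $O(B^2)$ storage.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Ammar, G. S. and Gragg, W. B. (1988). Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.} \textbf{9} 61--76.
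\item Awerbuch, B. (1985). Complexity of network synchronization. \emph{J. ACM} \textbf{32} 804--823.
\item Beckermann, B., Kressner, D. and Wilber, H. (2025). Compression properties for large Toeplitz-like matrices. arXiv:2502.09823.
\item Bronez, T. P. (1988). Spectral estimation of irregularly sampled multidimensional processes by generalized prolate spheroidal sequences. \emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{36} 1862--1873.
\item Castrill\'on-Cand\'as, J. E., Genton, M. G. and Yokota, R. (2016). Multi-level restricted maximum likelihood covariance estimation and kriging for large non-gridded spatial datasets. \emph{Spat. Stat.} \textbf{18} 105--124.
\item Dahlhaus, R. (1988). Small sample effects in time series analysis: A new asymptotic theory and a new estimate. \emph{Ann. Statist.} \textbf{16} 808--841.
\item Dahlhaus, R. and K\"unsch, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. \emph{Biometrika} \textbf{74} 877--882.
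\item Geoga, C. J. (2024). Fast machine-precision spectral likelihoods for stationary time series. arXiv:2404.16583.
\item Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Ann. Statist.} \textbf{38} 181--214.
\item Guillaumin, A. P., Sykulski, A. M., Olhede, S. C. and Simons, F. J. (2022). The debiased spatial Whittle likelihood. \emph{J. R. Stat. Soc. Ser. B} \textbf{84} 1526--1557.
\item Guinness, J. (2019). Spectral density estimation for random fields via periodic embeddings. \emph{Biometrika} \textbf{106} 267--286.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer, Berlin.
\item Karnik, S., Romberg, J. and Davenport, M. A. (2021). Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. \emph{Appl. Comput. Harmon. Anal.} \textbf{55} 97--128.
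\item Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} \textbf{117} 37--52.
\item Le Cam, L. (1974). On the information contained in additional observations. \emph{Ann. Statist.} \textbf{2} 630--649.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, New York.
\item Li, Y. and Liu, J. (2026). A superfast direct solver for 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices. arXiv:2607.00928.
\item Marceca, F., Romero, J. L. and Speckbacher, M. (2024). Eigenvalue estimates for Fourier concentration operators on two domains. \emph{Arch. Ration. Mech. Anal.} \textbf{248}.
\item Sch\"afer, F., Sullivan, T. J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} \textbf{19} 688--730.
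\item Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. \emph{Bell Syst. Tech. J.} \textbf{57} 1371--1430.
\item Stein, M. L., Chen, J. and Anitescu, M. (2012). Difference filter preconditioning for large covariance matrices. \emph{SIAM J. Matrix Anal. Appl.} \textbf{33} 52--72.
\item Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. \emph{Ann. Appl. Stat.} \textbf{7} 1162--1191.
\item Stein, M. L., Chi, Z. and Welty, L. J. (2004). Approximating likelihoods for large spatial data sets. \emph{J. R. Stat. Soc. Ser. B} \textbf{66} 275--296.
\item Stroud, J. R., Stein, M. L. and Lysen, S. (2017). Bayesian and maximum likelihood estimation for Gaussian processes on an incomplete lattice. \emph{J. Comput. Graph. Statist.} \textbf{26} 108--120.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{81} 73--205.
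\item Tao, T. and Vu, V. (2006). \emph{Additive Combinatorics}. Cambridge Univ. Press, Cambridge.
\item Thomson, D. J. (1982). Spectrum estimation and harmonic analysis. \emph{Proc. IEEE} \textbf{70} 1055--1096.
\item Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. Ser. B} \textbf{50} 297--312.
\item Whittle, P. (1954). On stationary processes in the plane. \emph{Biometrika} \textbf{41} 434--449.
\end{list}

\end{document}
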